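\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ri}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bU}{\mathbb{U}_0}
\newcommand{\bV}{\mathbb{V}_0}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wT}{\widehat{\mathcal{T}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\imp}{\operatorname{imp}}
\newcommand{\bimp}{\mathbf{imp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spr}{\operatorname{spr}}
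\newcommand{\eps}{\varepsilon}

\title{Restricted Additive Schwarz with impedance transmission conditions on general polyhedral decompositions: comparison with the Schwarz method at the PDE level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restricted Additive Schwarz with impedance transmission conditions (ORAS) is the finite element counterpart of a parallel overlapping Schwarz method for the Helmholtz equation with wavenumber $k$. For strip decompositions of a rectangle, Gong, Graham and Spence proved that the norms of the powers of the ORAS error propagation operator tend to those of the Schwarz operator as $h\to0$, with an error bound that is small when $k^3h$ is small. We prove this convergence for every fixed overlapping decomposition of a Lipschitz polygon or polyhedron into subdomains of the same type, cross points included. We assume a $C^{1,1}$ partition of unity, a fixed polynomial degree $p$, and shape-regular meshes that are quasiuniform along the interfaces. If the global and local impedance problems are stable uniformly in $k$ (as they are on convex domains), then our error bound is small when $k^2h$ is small. Under the same stability condition, much coarser meshes suffice in the energy norm: if either method converges geometrically, uniformly in $k$, then so does the other, at almost the same rate, provided that $k(kh)^{2p}$ is sufficiently small. A 1-d example shows that the two rates can differ by a multiple of $k(kh)^{2p}$. The results compare the two methods; they do not assert that the Schwarz method converges.
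\end{abstract}

\section{Introduction}

Finite element discretisations of the Helmholtz equation at high frequency produce large, indefinite, non-Hermitian linear systems. A widely used one-level parallel method for these systems is ORAS \cite{SGT}. It solves impedance problems on overlapping subdomains and combines the results with a partition of unity. At the PDE level it corresponds to an overlapping version of the Schwarz method of Despr\'es \cite{BD}.

Two questions arise: when does the Schwarz method converge, and when does ORAS behave in the same way? This paper concerns the second. Gong, Graham and Spence \cite{GGS} answered it for strips in 2-d and very fine meshes. Here we treat general decompositions in 2- and 3-d, and meshes in the preasymptotic regime, where the finite element method need not be quasioptimal uniformly in $k$.

\subsection{The Helmholtz problem and its discretisation}

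For $k\ge1$, $f\in L^2(\Omega)$ and $g\in L^2(\partial\Omega)$, we consider
\begin{equation}\label{eq:Helm}
\Delta u+k^2u=-f\ \text{ in }\Omega,\qquad \partial_nu-\ri ku=g\ \text{ on }\partial\Omega .
\end{equation}

\begin{assumption}[In force throughout]\label{ass:main}
The domain $\Omega$ and the subdomains $\Omega_1,\dots,\Omega_N\subset\Omega$ are bounded Lipschitz polytopes in $\R^d$, $d\le3$. The real functions $\chi_j\in C^{1,1}(\overline\Omega)$ vanish outside $\overline{\Omega_j}$ and sum to one. The mesh is simplicial, conforming and shape-regular (for $d=1$, neighbouring elements have comparable lengths), and it resolves every $\partial\Omega_j$. Its largest element diameter $h$ satisfies $kh\le1$. The space $V$ consists of the continuous Lagrange elements of a fixed degree $p\ge1$.
\end{assumption}

The interface $\Gamma_j$ is the closure of $\partial\Omega_j\cap\Omega$. Note that $\chi_j$ and $\nabla\chi_j$ vanish on $\Gamma_j$. The next assumption, also made in \cite{GGS}, is used only where stated.

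\begin{assumption}\label{ass:qu}
Every element that meets some $\Gamma_j$ has diameter at least a fixed multiple of $h$.
\end{assumption}

We write $\|\cdot\|_X$ for the norm of $L^2(X)$. For $D\in\{\Omega,\Omega_1,\dots,\Omega_N\}$ let
\[
a_D(u,v):=\int_D(\nabla u\cdot\nabla v-k^2uv)-\ri k\int_{\partial D}uv,\qquad
\|u\|_{1,k,D}^2:=\|\nabla u\|_D^2+k^2\|u\|_D^2 .
\]
Our function spaces are closed under conjugation, so using this symmetric bilinear form instead of the sesquilinear one changes none of the problems. Let $V(X)$ be the restriction of $V$ to $X$, and let $A_D:H^1(D)\to H^1(D)'$ and $A_{h,D}:V(D)\to V(D)'$ be the operators induced by $a_D$. We omit the subscript $\Omega$, replace the subscript $\Omega_j$ by $j$, and put $V_j:=V(\Omega_j)$. A pair $r=(f,g)\in L^2(D)\times L^2(\partial D)$ is identified with the functional $v\mapsto\int_Dfv+\int_{\partial D}gv$, and $\|r\|_0:=\|f\|_D+\|g\|_{\partial D}$. The discrete version of \eqref{eq:Helm} is then $A_hu_h=r$.

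\subsection{Related previous work}

The Schwarz method was analysed in \cite{G5}, through its error propagation operator $\cT$ and impedance-to-impedance maps. High-frequency bounds on these maps for model problems are in \cite{LS}. The paper \cite{GGS} constructs the ORAS operator $\cT_h$, and spaces $\bU$ and $\bV$ normed by impedance data, for general decompositions. For strips in 2-d, its main result \cite[Theorem 4.17]{GGS} is that
\begin{equation}\label{eq:GGS}
\|\cT_h^n\|_{\bV}\to\|\cT^n\|_{\bU}\quad\text{as }h\to0,\quad\text{for each }n\ge1 .
\end{equation}
This rests on the bound $C(kh^{1/2}+k^3h)$ for the error in the impedance-to-impedance maps, valid for every $p$ when $k^2h$ is small \cite[Theorem 5.5]{GGS}.

We know of no later result that removes the restriction to strips or improves this bound. The Maxwell analogue \cite{CGSY} assumes the convergence of the discrete maps. With PML transmission conditions, convergence is proved at the PDE level in \cite{PML}, and the discrete theory in \cite{XYGGZ} takes discrete contractivity as a hypothesis. The preasymptotic result of \cite{GST} concerns the coarse space of a two-level method.

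\subsection{The main results of this paper}

All the results hold under Assumption \ref{ass:main}, for a fixed decomposition. The constants depend on $k$ only through the stability constant in \eqref{eq:stab} below, which is bounded uniformly in $k$ if, for example, $\Omega$ and the $\Omega_j$ are convex. The exponent $\gamma\in(0,1/2)$ depends on the corners and edges.

\medskip\noindent$\bullet$\ Theorem \ref{thm:norms} proves \eqref{eq:GGS} for general decompositions in 2- and 3-d. If Assumption \ref{ass:qu} holds and $k^2h$ is small, then
\[
\big|\,\|\cT_h^n\|_{\bV}-\|\cT^n\|_{\bU}\big|\le C^n\big((kh)^\gamma+kh^{1/2}\big).
\]
For the strips of \cite{GGS} the bound is $C^nkh^{1/2}$ (Remark \ref{rem:strips}), so the term $k^3h$ disappears.

\medskip\noindent$\bullet$\ For fixed $k$, and under Assumption \ref{ass:qu}, the spectral radius of $\cT_h$ tends to that of $\cT$ (Corollary \ref{cor:spr}). Thus convergence of the Schwarz method, with no rate assumed, implies geometric convergence of ORAS at an $h$-independent rate for small $h$.

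\medskip\noindent$\bullet$\ Theorem \ref{thm:pre} assumes only that $k(kh)^{2p}$ is small. It shows that, in the energy norm, a bound $Mq^n$ on all powers of either operator passes to the other, with a larger $M$ and with $q$ increased by an amount that tends to zero with $k(kh)^{2p}$.

\medskip\noindent$\bullet$\ For strips in 2-d and slabs in 3-d, Corollary \ref{cor:strips} starts from the hypothesis used in \cite{GGS}, that $\|\cT^m\|_{\bU}\le q^m<1$. It deduces convergence of ORAS when $h\le c\,k^{-1-1/(2p)}$, with $c$ depending on $m$ and $q$ but not on $k$. The error bound in \cite{GGS} is small only for $h\le c\,k^{-3}$.

\medskip\noindent$\bullet$\ In the 1-d example of Proposition \ref{prop:ex}, $\cT=0$ while the spectral radius of $\cT_h$ is comparable to $k(kh)^{2p}$. So this quantity must in general be small for the two rates to be close. The example does not show divergence of ORAS.

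\medskip
The proofs avoid the weighted local error estimates of \cite{GGS}. After multiplication by the partition of unity, the local errors solve a \emph{global} Helmholtz problem whose data is a commutator. That data is smoother than the impedance data, whatever the arrangement of the subdomains, and so global error estimates suffice. Commutators with the partition of unity, and superapproximation, have been used before in this area, e.g., in \cite{GSZ,PML,GST}.

\medskip\noindent{\bf Organisation of paper.} The two methods and their error propagation operators are defined in \S\ref{sec:methods}. In \S\ref{sec:conv} we state a comparison of single steps and deduce the main results. This comparison is proved in \S\ref{sec:proof}, and the example is in \S\ref{sec:ex}.

\subsection{Stability and regularity of the Helmholtz problems}

We use two known results. First, each $A_D$ is invertible, and there is $C_{\rm sol}$ such that, for all $D\in\{\Omega,\Omega_1,\dots,\Omega_N\}$,
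\begin{equation}\label{eq:stab}
\|u\|_{1,k,D}+k\|u\|_{\partial D}\le C_{\rm sol}\|r\|_0\qquad\text{if }A_Du=r .
\end{equation}
If the domains are star-shaped with respect to balls, $C_{\rm sol}$ can be taken independent of $k\ge1$; see \cite[Lemma 2.4 and Remark 2.5]{G5}.

Second, since the domains are Lipschitz polytopes, there is $s\in(1/2,1)$ for which the Neumann Laplacian satisfies the following shift theorem on each of them \cite[\S23]{Dauge}. If $u\in H^1(D)$, $\Delta u\in L^2(D)$ and $\partial_nu\in H^{s-1/2}(\partial D)$, then $u\in H^{1+s}(D)$ and
\begin{equation}\label{eq:shift}
\|u\|_{H^{1+s}(D)}\le C\big(\|\Delta u\|_{H^{s-1}(D)}+\|\partial_nu\|_{H^{s-1/2}(\partial D)}+\|u\|_{H^1(D)}\big).
\end{equation}

\begin{notation}\label{not:const}
Fix such an $s$ and any $\gamma\in(0,s-1/2)$, and set
\[
\mu:=k(kh)^{2p},\qquad \eps:=k^{-1/2}(kh)^\gamma+kh+\mu,\qquad \delta:=(kh)^\gamma+kh^{1/2}.
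\]
The positive constants $c$ (small) and $C$, and those hidden in $\lesssim$, may depend on the domains, the $\chi_j$, $p$, $s$, $\gamma$, the constants in the mesh assumptions, and an upper bound for $C_{\rm sol}$. They do not otherwise depend on $k$, and they do not depend on $h$ or on the iteration number $n$.
\end{notation}

Since $kh\le\mu^{1/(2p)}$, we have $\eps\le3\mu^{\gamma/(2p)}$ whenever $\mu\le1$.

\section{The Schwarz method and ORAS}\label{sec:methods}

Sections \ref{sec:def} and \ref{sec:T} recall the framework of \cite{G5} and \cite[\S\S2--3]{GGS}. Products such as $\chi_jv_j$ are extended by zero to $\Omega$, and $\Pi_h$ denotes nodal interpolation.

\subsection{Definition of the two methods}\label{sec:def}

Let $\imp_jw:=(\partial_{n_j}-\ri k)w|_{\Gamma_j}$, where $n_j$ is the outward normal of $\Omega_j$. For a pair $r=(f,g)$ on $\Omega$, let $R_jr$ be the pair on $\Omega_j$ with volume part $f|_{\Omega_j}$, and with boundary part $g$ on $\partial\Omega_j\setminus\Gamma_j$ and $0$ on $\Gamma_j$. Functions on $\Gamma_j$ are extended by zero to $\partial\Omega_j$. The Schwarz method is
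\[
u^{n+1}_j:=A_j^{-1}\big(R_jr+(0,\imp_ju^n)\big),\qquad u^{n+1}:=\sum_j\chi_ju_j^{n+1}.
\]
For $\psi\in V_j$, let $\widehat\psi\in V$ equal $\psi$ at the nodes in $\overline{\Omega_j}$ and vanish at all other nodes. For $G\in V'$ put $(R_{h,j}G)(\psi):=G(\widehat\psi)$. The ORAS iteration is
\[
u^{n+1}_{h,j}:=u_h^n|_{\Omega_j}+A_{h,j}^{-1}R_{h,j}(r-A_hu_h^n),\qquad u_h^{n+1}:=\Pi_h\sum_j\chi_ju^{n+1}_{h,j}.
\]

\subsection{The error propagation operators}\label{sec:T}

Let $L^2(\bG):=\prod_jL^2(\Gamma_j)$, with norm $\|\cdot\|$, and $\bH:=\prod_jH^1(\Omega_j)$, with the energy norm $\|v\|_{1,k}^2:=\sum_j\|v_j\|_{1,k,\Omega_j}^2$. Define $S,S_h:L^2(\bG)\to\bH$ by
\[
(Sg)_j:=A_j^{-1}(0,g_j),\qquad (S_hg)_j:=A_{h,j}^{-1}(0,g_j),
\]
and let $\bU$ and $\bV$ be their ranges. Thus $v\in\prod_jV_j$ lies in $\bV$ exactly when $a_j(v_j,\psi)=0$ for all $j$ and all $\psi\in V_j$ vanishing on $\Gamma_j$. On $\bU$ let $\bimp:=S^{-1}$. On $\bV$ define $\bimp^hv\in\prod_jV(\Gamma_j)$ by
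\[
\int_{\Gamma_j}(\bimp^hv)_j\,\psi=a_j(v_j,\psi)\qquad\text{for all }\psi\in V_j .
\]
The impedance norms are $\|v\|_{\bU}:=\|\bimp\,v\|$ and $\|v\|_{\bV}:=\|\bimp^hv\|$. Elements of $\bU$ have zero impedance data on $\partial\Omega$; this is the convention needed in \cite[\S4.5]{GGS}.

After one step, the vectors of local errors $(u-u_j^n)_j$ and $(u_h-u^n_{h,j})_j$ lie in $\bU$ and $\bV$. Each further step applies to them the operator $\cT$ or $\cT_h$, where
\begin{align}
\cT v&:=S\big((\imp_jw)_j\big),& w&:=\textstyle\sum_\ell\chi_\ell v_\ell,& v&\in\bU,\label{eq:T}\\
(\cT_hv)_j&:=w_h|_{\Omega_j}-A_{h,j}^{-1}R_{h,j}A_hw_h,& w_h&:=\Pi_h\textstyle\sum_\ell\chi_\ell v_\ell,& v&\in\bV.\label{eq:Th}
\end{align}
The associated impedance-to-impedance maps on $L^2(\bG)$ are
\[
\cI:=\bimp\,\cT S,\qquad \cI_h:=\bimp^h\,\cT_hS_h .
\]
The map $S$ is an isometry onto $\bU$. The map $S_h$ is a contraction onto $\bV$, and the isometry $\bimp^h$ is a right inverse of it. Hence, for $n\ge1$,
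\begin{equation}\label{eq:iso}
\cI^n=\bimp\,\cT^nS,\quad \cI_h^n=\bimp^h\cT_h^nS_h,\quad \|\cI^n\|=\|\cT^n\|_{\bU},\quad\|\cI_h^n\|=\|\cT_h^n\|_{\bV}.
\end{equation}
We write $\|\cT^n\|_{1,k}$ and $\|\cT_h^n\|_{1,k}$ for the operator norms on $\bU$ and $\bV$ induced by the energy norm.

\subsection{An extension of $\cT$ by commutators}

For $v\in\bH$ define the pair
\begin{equation}\label{eq:C}
\cC v:=\Big(-\sum_\ell(2\nabla\chi_\ell\cdot\nabla v_\ell+v_\ell\Delta\chi_\ell),\ \ n\cdot\sum_\ell v_\ell\nabla\chi_\ell\Big)\in L^2(\Omega)\times L^2(\partial\Omega).
\end{equation}
For $\phi\in H^1(\Omega)$, the product rule gives
\[
a(\chi_\ell v_\ell,\phi)-a_\ell(v_\ell,\chi_\ell\phi)=\int_{\Omega_\ell}\nabla\chi_\ell\cdot(v_\ell\nabla\phi-\phi\nabla v_\ell).
\]
Integrating by parts and summing, we obtain
\begin{equation}\label{eq:comm}
a\Big(\sum_\ell\chi_\ell v_\ell,\phi\Big)=(\cC v)(\phi)+\sum_\ell a_\ell(v_\ell,\chi_\ell\phi).
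\end{equation}
If $v\in\bU$, the last sum vanishes because $\chi_\ell=0$ on $\Gamma_\ell$, and so $w=A^{-1}\cC v$ in \eqref{eq:T}. This suggests defining, for every $v\in\bH$,
\begin{equation}\label{eq:That}
(\wT v)_j:=(A^{-1}\cC v)|_{\Omega_j}-A_j^{-1}R_j\,\cC v .
\end{equation}

\section{Convergence theory for general decompositions}\label{sec:conv}

\subsection{Comparison of one step}

The following theorem is proved in \S\ref{sec:proof}.

\begin{theorem}\label{thm:step}
If $\mu\le c$, then $A_h$ and all the $A_{h,j}$ are invertible, and the following hold.

\noindent(a) The operator $\wT$ maps $\bH$ into $\bU$ and extends $\cT$. For $v\in\bH$,
\[
\|\wT v\|_{1,k}\lesssim\|v\|_{1,k},\qquad\|\wT v\|_{\bU}\lesssim k^{1/2}\|v\|_{1,k}.
\]
(b) The operator $\cT_h$ has a linear extension $\wT_h:\bH\to\bV$. For $v\in\bH$ and $g\in L^2(\bG)$,
\[
\|(\wT-\wT_h)v\|_{1,k}\lesssim\eps\|v\|_{1,k},\qquad\|(S-S_h)g\|_{1,k}\lesssim\eps\|g\|.
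\]
(c) If also Assumption \ref{ass:qu} holds and $k^2h\le c$, then, for $v\in\bV$,
\[
\|\bimp\,\wT v-\bimp^h\cT_hv\|\lesssim\delta\|v\|_{1,k}.
\]
\end{theorem}

\subsection{Convergence of norms}

\begin{theorem}\label{thm:norms}
If Assumption \ref{ass:qu} holds and $k^2h\le c$, then, for all $n\ge1$,
\[
\big|\,\|\cT_h^n\|_{\bV}-\|\cT^n\|_{\bU}\big|\le\|\cI_h^n-\cI^n\|\le C^n\big((kh)^\gamma+kh^{1/2}\big).
\]
\end{theorem}

\begin{proof}
The first inequality follows from \eqref{eq:iso}. Since $\mu\le(kh)(k^2h)$, Theorem \ref{thm:step} applies, and $k^{1/2}\eps\lesssim(kh)^\gamma+k^{3/2}h\le\delta$. Let $\|g\|=1$, $v:=\cT^{n-1}Sg$ and $v_h:=\cT_h^{n-1}S_hg$. By \eqref{eq:stab} and parts (a) and (b), the operators $S,S_h,\wT,\wT_h$ are uniformly bounded. A telescoping sum then gives $\|v_h\|_{1,k}\le C^n$ and $\|v-v_h\|_{1,k}\le C^n\eps$. Finally,
\[
\cI^ng-\cI_h^ng=\bimp\,\wT(v-v_h)+\big(\bimp\,\wT v_h-\bimp^h\cT_hv_h\big),
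\]
and by parts (a) and (c) this has norm $\lesssim C^n(k^{1/2}\eps+\delta)$.
\end{proof}

Let $\spr$ denote the spectral radius.

\begin{corollary}\label{cor:spr}
Fix $k$ and let Assumption \ref{ass:qu} hold. Then $\cT$ is compact on $\bU$, and $\spr\cT_h\to\spr\cT$ as $h\to0$. If $\cT^nv\to0$ for every $v\in\bU$, then $\spr\cT<1$, and for each $q\in(\spr\cT,1)$ there are $M$ and $h_0$ such that $\|\cT_h^n\|_{\bV}\le Mq^n$ for all $n$ and all $h\le h_0$.
\end{corollary}

\begin{proof}
The operator $\cI$ is a norm limit of finite-rank operators, so it is compact. The spectral radius is continuous at compact operators \cite[Chapter IV, \S3]{Kato}, and \eqref{eq:iso} gives $\spr\cT=\spr\cI$ and $\spr\cT_h=\spr\cI_h$. If $\cT^nv\to0$ for all $v$, then $\cT$ has no eigenvalue of modulus $\ge1$, so $\spr\cT<1$ by compactness. Choose $m$ with $\|\cT^m\|_{\bU}<q^m$. For small $h$, Theorem \ref{thm:norms} gives $\|\cT_h^m\|_{\bV}\le q^m$ and a uniform bound on $\|\cT_h\|_{\bV}$, and the last claim follows.
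\end{proof}

\subsection{Convergence on preasymptotic meshes}

\begin{theorem}\label{thm:pre}
Suppose that $k(kh)^{2p}\le c$, and let $M\ge1$ and $0<q\le1$. If $\|\cT^n\|_{1,k}\le Mq^n$ for all $n\ge0$, then
\[
\|\cT_h^n\|_{1,k}\le\frac{CM}{q}\Big(q+\frac{CM}{q}\,\eps\Big)^n\qquad\text{for all }n\ge0 .
\]
The same holds with $\cT$ and $\cT_h$ interchanged.
\end{theorem}

\begin{proof}
Let $X:=\wT$ and $Y:=\wT_h$, and take operator norms on $\bH$. Since $X$ is bounded and $X^n=\cT^{n-1}X$, we have $\|X^n\|\le M'q^n$ for all $n\ge0$, with $M':=CM/q$. Put $\tilde q:=q+M'\|Y-X\|$. The identity
\[
Y^n=X^n+\sum_{i=0}^{n-1}X^{n-1-i}(Y-X)Y^i
\]
gives, by induction on $n$,
\[
\|Y^n\|\le M'q^n+M'(\tilde q-q)\sum_{i=0}^{n-1}q^{n-1-i}\tilde q^{\,i}=M'\tilde q^{\,n}.
\]
Now use $\|Y-X\|\lesssim\eps$ and restrict to $\bV$. For the converse, interchange $X$ and $Y$.
\end{proof}

\subsection{Strips and slabs}

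In this subsection $\Omega=(0,L)\times\Sigma$ and $\Omega_j=J_j\times\Sigma$, where the $J_j$ are open intervals and $\Sigma$ is an interval or a convex polygon. All these domains are convex, so $C_{\rm sol}$ is independent of $k$. The next lemma removes the factor $k^{1/2}$ in Theorem \ref{thm:step}(a) for $v\in\bU$.

\begin{lemma}\label{lem:strip}
Let $J$ be a fixed open interval containing $0$. If $v\in H^1(J\times\Sigma)$ satisfies $\Delta v+k^2v=0$, with $\partial_nv=\ri kv$ on $J\times\partial\Sigma$, then
\[
\|\partial_1v(0,\cdot)\|_\Sigma+k\|v(0,\cdot)\|_\Sigma\lesssim\|v\|_{1,k,J\times\Sigma}.
\]
\end{lemma}

\begin{proof}
Let $B:=\Delta_\Sigma+k^2$ on $L^2(\Sigma)$, with the boundary condition $\partial_n\phi=\ri k\phi$. By \eqref{eq:stab} on $\Sigma$, $\|B^{-1}\|\lesssim k^{-1}$. Also $\operatorname{Im}\int_\Sigma(B\phi)\overline\phi=k\|\phi\|_{\partial\Sigma}^2\ge0$, so $-\ri B$ is m-accretive. It therefore has a square root with numerical range in $\{|\arg z|\le\pi/4\}$ \cite[Theorem V.3.35]{Kato}. Hence $\Lambda:=e^{\ri\pi/4}(-\ri B)^{1/2}$ satisfies $\Lambda^2=B$ and $\operatorname{Im}\int_\Sigma(\Lambda\phi)\overline\phi\ge0$.

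Let $y$ be a smooth function on $J$, with values in the domain of $B$, such that $y''+By=0$. Take $\varphi\in C_c^\infty(J)$ equal to one near $0$, and set $z_\pm:=(\varphi y)'\pm\ri\Lambda\varphi y$. Then
\[
z_\pm'=\pm\ri\Lambda z_\pm+F,\qquad F:=2\varphi'y'+\varphi''y .
\]
Thus $\pm\frac12(\|z_\pm\|_\Sigma^2)'\le\|F\|_\Sigma\|z_\pm\|_\Sigma$. Integrating to $0$ from the left for $z_+$, and from the right for $z_-$, gives $\|z_\pm(0)\|_\Sigma\le\int_J\|F\|_\Sigma$. Since $2y'(0)=z_+(0)+z_-(0)$,
\begin{equation}\label{eq:neu}
\|y'(0)\|_\Sigma\lesssim\|y'\|_{J\times\Sigma}+\|y\|_{J\times\Sigma}.
\end{equation}
Difference quotients in $x_1$ show that $y=v$ is admissible, and this bounds $\partial_1v(0,\cdot)$. The function $y=-B^{-1}v'$ is also admissible. It satisfies $y'=v$ and $\|y\|_{J\times\Sigma}\lesssim k^{-1}\|v'\|_{J\times\Sigma}$, so \eqref{eq:neu} bounds $k\,v(0,\cdot)$.
\end{proof}

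\begin{corollary}\label{cor:strips}
In the geometry of this subsection, let $m\ge1$ and $0<q<q'<1$. There are $c',C'>0$, depending on $m,q,q'$ but not on $k$ or $h$, such that if $\|\cT^m\|_{\bU}\le q^m$ and $k(kh)^{2p}\le c'$, then
\[
\|\cT_h^n\|_{1,k}\le C'(q')^n\qquad\text{for all }n\ge0 .
\]
If also Assumption \ref{ass:qu} holds, then $\|\cT_h^n\|_{\bV}\le C'h^{-1/2}(q')^n$.
\end{corollary}

\begin{proof}
Let $v\in\bU$, and let $\{x\}\times\Sigma$ be a component of $\Gamma_j$. The function $\chi_\ell v_\ell$ contributes to $\imp_jw$ there only if $x\in J_\ell$, since otherwise it vanishes on one side of the component. Lemma \ref{lem:strip} and \eqref{eq:stab} therefore give
\[
\|\cT v\|_{\bU}\lesssim\|v\|_{1,k}\lesssim\|v\|_{\bU}.
\]
Consequently $\|\cT^n\|_{\bU}\le(C/q)^mq^n$ for all $n$, and $\|\cT^n\|_{1,k}\lesssim\|\cT^{n-1}\|_{\bU}$ for $n\ge1$. So Theorem \ref{thm:pre} applies with $M$ independent of $k$, and we choose $c'$ so that $q+CM\eps/q\le q'$. The last claim follows from $\|v\|_{1,k}\lesssim\|v\|_{\bV}\lesssim h^{-1/2}\|v\|_{1,k}$ on $\bV$; see \eqref{eq:dstab} and \eqref{eq:inv} below.
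\end{proof}

\section{Proof of Theorem \ref{thm:step}}\label{sec:proof}

\subsection{Finite element estimates on polytopes}

Let $D$ be $\Omega$ or one of the $\Omega_j$. We write $\|\cdot\|_*$ for the norm dual to $\|\cdot\|_{1,k,D}$, and $\dist(u):=\inf_{v\in V(D)}\|u-v\|_{1,k,D}$. For a pair $r=(f,g)$ let
\[
\|r\|_s:=\|f\|_D+k^{1/2}\|g\|_{\partial D}+k^{1-s}\|g\|_{H^{s-1/2}(\partial D)}\ \ge\ \|r\|_0 .
\]
The trace inequality $k^{1/2}\|u\|_{\partial D}\lesssim\|u\|_{1,k,D}$ shows that $a_D$ is bounded uniformly in $k$, and that
\begin{equation}\label{eq:dual}
\|r\|_*\lesssim k^{-1/2}\|r\|_0,\qquad\|r\|_*\lesssim k^{-1}\|r\|_s .
\end{equation}
We also use the fractional Hardy inequality \cite[\S1.4.4]{Grisvard}. If $O$ is a bounded Lipschitz domain, $O_t$ is the set of its points within distance $t$ of $\partial O$, and $0\le\alpha<1/2$, then
\begin{equation}\label{eq:hardy}
\|\phi\|_{O_t}\lesssim t^\alpha\|\phi\|_{H^\alpha(O)}.
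\end{equation}
Since $s-1/2<1/2$, multiplication by a component of the normal $n$ is bounded on $H^{s-1/2}(\partial D)$. The trace theorem and the bound $k^{1-s}\|\phi\|_{H^s}\lesssim\|\phi\|_{1,k}$ therefore give
\begin{equation}\label{eq:tr}
\|(0,\phi)\|_s+\|(0,n_i\phi)\|_s\lesssim\|\phi\|_{1,k,O}\qquad\text{for }O=D\text{ and for }O=\R^d\setminus\overline D .
\end{equation}
Finally, set
\[
\eta:=(kh)^p+h^{1/2}(kh)^\gamma,\qquad\beta:=(kh)^p+h^{1/2},
\]
so that $\eta\le\beta$ and $(1+k\eta)\beta\le\beta+k\beta^2\lesssim\eps$. We call $u^\flat\in L^2(\R^d)$ \emph{band-limited} if its Fourier transform is supported in $\{|\xi|\le2k\}$.

\begin{theorem}\label{thm:fem}
Let $\mu\le c$ and $u=A_D^{-1}r$. Then $A_{h,D}$ is invertible, and
\begin{gather}
\|u-A_{h,D}^{-1}r\|_{1,k}\lesssim(1+k\eta)\dist(u),\qquad\dist(u)\lesssim\min\{\beta\|r\|_0,\ \eta\|r\|_s\},\label{eq:err}\\
\|A_{h,D}^{-1}r\|_{1,k}\lesssim\|r\|_0,\qquad\|A_{h,D}^{-1}G\|_{1,k}\lesssim k\|G\|_*\quad\text{for }G\in V(D)'.\label{eq:dstab}
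\end{gather}
If $\|r\|_s<\infty$, then $u=u^\flat|_D+y$ with $u^\flat$ band-limited, and
\begin{equation}\label{eq:reg}
\|u\|_{H^{1+s}(D)}\lesssim k^s\|r\|_s,\qquad\|u^\flat\|_{\R^d}\le\|u\|_D,\qquad h^s\|y\|_{H^{1+s}(D)}\lesssim\eta\|r\|_s .
\end{equation}
\end{theorem}

Error bounds under the condition $\mu\le c$ are due to Du and Wu \cite{DW} and Galkowski and Spence \cite{GS} for smooth boundaries. Subdomains have corners, so we give a proof in \S\ref{sec:fem}.

\subsection{Proof of Theorem \ref{thm:step} assuming Theorem \ref{thm:fem}}

The bound on $S-S_h$ is immediate from \eqref{eq:err}. For the rest, let $\|v\|_{1,k}=1$, and put $r:=\cC v$ and $W:=A^{-1}r$. The field $\sum_\ell v_\ell\nabla\chi_\ell$ lies in $H^1(\Omega)^d$, because $\nabla\chi_\ell=0$ on $\Gamma_\ell$. Hence \eqref{eq:C} and \eqref{eq:tr} give
\begin{equation}\label{eq:rs}
\|r\|_s\lesssim1 .
\end{equation}

\paragraph{Proof of (a).}
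The energy bound follows from \eqref{eq:That}, \eqref{eq:stab} and \eqref{eq:rs}. By \eqref{eq:reg}, $\nabla W\in H^s(\Omega)^d$ with $s>1/2$. So $\nabla W$ has a trace on $\Gamma_j$, and Green's identity gives
\begin{equation}\label{eq:green}
a_j(W,\psi)=(R_jr)(\psi)+\int_{\Gamma_j}(\imp_jW)\,\psi\qquad\text{for }\psi\in H^1(\Omega_j).
\end{equation}
That is, $\wT v=S((\imp_jW)_j)\in\bU$. If $v\in\bU$, then $W=w$ by \eqref{eq:comm}, and so $\wT v=\cT v$. The multiplicative trace inequality gives
\[
\|\imp_jW\|_{\Gamma_j}\lesssim k^{1/2}\|W\|_{1,k,\Omega}+k^{1/2-s}\|W\|_{H^{1+s}(\Omega)}\lesssim k^{1/2},
\]
which completes the proof of (a).

\medskip
For (b) and (c) we need two lemmas. The first is the discrete version of \eqref{eq:comm}. Here $h_\tau$ is the diameter of the element $\tau$.

\begin{lemma}\label{lem:rho}
If $v\in\bV$, then $w_h$ in \eqref{eq:Th} satisfies $A_hw_h=r+\rho$ in $V'$. Here $\rho=\sum_\tau\rho_\tau$, with
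\[
|\rho_\tau(\phi)|\lesssim h_\tau m_\tau\|\phi\|_{1,k,\tau}\quad\text{for }\phi\in V,\qquad\sum_\tau m_\tau^2=1 .
\]
In particular, $\|\rho\|_*\lesssim h$.
\end{lemma}

\begin{proof}
For $\phi\in V$, the function $\Pi_h(\chi_\ell\phi)$ vanishes on $\Gamma_\ell$, so $a_\ell(v_\ell,\Pi_h(\chi_\ell\phi))=0$. By \eqref{eq:comm},
\[
\rho(\phi)=\sum_\ell a_\ell\big(v_\ell,(I-\Pi_h)(\chi_\ell\phi)\big)-\sum_\ell a\big((I-\Pi_h)(\chi_\ell v_\ell),\phi\big).
\]
Let $\psi$ be a polynomial of degree at most $p$ on $\tau$, let $x_\tau\in\tau$, and write
\[
\zeta:=(I-\Pi_h)(\chi_\ell\psi)=\psi(x_\tau)(I-\Pi_h)\chi_\ell+(I-\Pi_h)\big((\chi_\ell-\chi_\ell(x_\tau))(\psi-\psi(x_\tau))\big).
\]
This shows that $|\nabla\zeta|+h_\tau^{-1}|\zeta|\lesssim h_\tau\|\psi\|_{W^{1,\infty}(\tau)}$ on $\tau$. By equivalence of norms on polynomials,
\begin{equation}\label{eq:super}
\|\nabla\zeta\|_\tau+h_\tau^{-1}\|\zeta\|_\tau+h_\tau^{-1/2}\|\zeta\|_{\partial\tau}\lesssim h_\tau\|\psi\|_{H^1(\tau)}.
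\end{equation}
Let $\rho_\tau$ collect the integrals over $\tau$ and its faces in the formula for $\rho$. Each of these pairs a function $\zeta$ with a polynomial $\psi'$, and $\|\psi'\|_{\partial\tau}\lesssim h_\tau^{-1/2}\|\psi'\|_\tau$. Using \eqref{eq:super} and $kh\le1$, we obtain the claim with $m_\tau^2:=\sum_{\ell:\tau\subset\overline{\Omega_\ell}}\|v_\ell\|_{1,k,\tau}^2$.
\end{proof}

The second lemma deals with the layer $L_j$ of elements that lie outside $\Omega_j$ and meet $\Gamma_j$.

\begin{lemma}\label{lem:layer}
For $\psi\in V_j$,
\begin{equation}\label{eq:layer}
|r(\widehat\psi)-(R_jr)(\psi)|\lesssim k^{-1/2}(kh)^\gamma\|\psi\|_{\Gamma_j}.
\end{equation}
If $v\in\bV$, then also
\begin{equation}\label{eq:layer2}
|\rho(\widehat\psi)|\lesssim h\|\psi\|_{1,k,\Omega_j}+h^{1/2}\|\psi\|_{\Gamma_j}.
\end{equation}
\end{lemma}

\begin{proof}
Outside $\Omega_j$, the function $\widehat\psi$ is supported in $L_j$ and vanishes at all nodes not on $\Gamma_j$. By shape regularity and scaling,
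\begin{equation}\label{eq:scal}
\sum_{\tau\in L_j}\big(h_\tau^{-1}\|\widehat\psi\|_\tau^2+\|\widehat\psi\|_{\partial\tau}^2+h_\tau\|\widehat\psi\|_{1,k,\tau}^2\big)\lesssim\|\psi\|_{\Gamma_j}^2 .
\end{equation}
Splitting $\rho$ into the contributions from $\Omega_j$ and from $L_j$ now gives \eqref{eq:layer2}.

Write $r=(f,g)$. On $\partial\Omega\setminus\partial\Omega_j$, the function $\widehat\psi$ is supported in the set $Z$ of points of $\partial\Omega$ within distance $h$ of $\Gamma_j\cap\partial\Omega$. By \eqref{eq:scal}, the left-hand side of \eqref{eq:layer} is $\lesssim(h^{1/2}\|f\|_\Omega+\|g\|_Z)\|\psi\|_{\Gamma_j}$. The set $\Gamma_j\cap\partial\Omega$ is a fixed finite union of points or segments, of dimension at most $d-2$. We subdivide the faces of $\Omega$ so that this set lies in the boundaries of the pieces. Then \eqref{eq:hardy} and \eqref{eq:rs} give
\[
\|g\|_Z\lesssim h^{s-1/2}\|g\|_{H^{s-1/2}(\partial\Omega)}\lesssim k^{-1/2}(kh)^{s-1/2}.
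\]
Since $h^{1/2}=k^{-1/2}(kh)^{1/2}$ and $\gamma<s-1/2<1/2$, this proves \eqref{eq:layer}.
\end{proof}

\paragraph{Proof of (b).}
For $v\in\bH$ define
\[
(Qv)_j:=(A_h^{-1}r)|_{\Omega_j}-A_{h,j}^{-1}R_{h,j}r .
\]
If $\psi\in V_j$ vanishes on $\Gamma_j$, then $\widehat\psi$ is its extension by zero, so $a_j((Qv)_j,\psi)=0$. Thus $Qv\in\bV$. By \eqref{eq:layer} and the Riesz theorem, $R_{h,j}r-R_jr$ acts on $V_j$ as a pair $(0,g_j)$ with $\|g_j\|_{\Gamma_j}\lesssim\eps$. Applying \eqref{eq:err} on $\Omega$ and on $\Omega_j$, and \eqref{eq:dstab} to this pair, we find that
\[
\|Qv-\wT v\|_{1,k}\lesssim(1+k\eta)\beta+\eps\lesssim\eps .
\]
If $v\in\bV$, then \eqref{eq:Th} and Lemma \ref{lem:rho} give
\[
(\cT_hv-Qv)_j=(A_h^{-1}\rho)|_{\Omega_j}-A_{h,j}^{-1}R_{h,j}\rho .
\]
By the proof of \eqref{eq:layer2}, $R_{h,j}\rho$ is the sum of a functional with dual norm $\lesssim h$ and a pair $(0,g_j)$ with $\|g_j\|_{\Gamma_j}\lesssim h^{1/2}$. So \eqref{eq:dstab} yields $\|\cT_hv-Qv\|_{1,k}\lesssim kh+h^{1/2}\lesssim\eps$. We now take $\wT_h$ to be $\cT_h$ on $\bV$, and $Q$ on the orthogonal complement of $\bV$ in $\bH$.

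\paragraph{Proof of (c).}
Since $k^2h\le1$, we have $k\eta\lesssim1$ and $h^{-1/2}\eta\le\delta$. By Lemma \ref{lem:rho} and Theorem \ref{thm:fem},
\begin{equation}\label{eq:wW}
\|w_h-W\|_{1,k,\Omega}\le\|A_h^{-1}\rho\|_{1,k,\Omega}+\|A_h^{-1}r-W\|_{1,k,\Omega}\lesssim kh+\eta\lesssim h^{1/2}\delta .
\end{equation}
Extend $\psi\in V(\Gamma_j)$ to $V_j$ by zero nodal values. Scaling as in \eqref{eq:scal}, on both sides of $\Gamma_j$, and Assumption \ref{ass:qu} give
\begin{equation}\label{eq:inv}
\|\widehat\psi\|_{1,k,\Omega}\lesssim h^{-1/2}\|\psi\|_{\Gamma_j}.
\end{equation}
By \eqref{eq:Th}, $\int_{\Gamma_j}(\bimp^h\cT_hv)_j\psi=a_j(w_h,\psi)-a(w_h,\widehat\psi)$. Subtracting \eqref{eq:green} and using $AW=r$, we obtain
\[
\int_{\Gamma_j}\big((\bimp^h\cT_hv)_j-\imp_jW\big)\psi=a_j(w_h-W,\psi)-a(w_h-W,\widehat\psi)+(R_jr)(\psi)-r(\widehat\psi).
\]
Let $P$ be the $L^2$ projection onto $V(\Gamma_j)$. Then \eqref{eq:wW}, \eqref{eq:inv} and \eqref{eq:layer} show that
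\[
\|(\bimp^h\cT_hv)_j-P\imp_jW\|_{\Gamma_j}\lesssim\delta .
\]

It remains to prove that $\|(I-P)\imp_jW\|_{\Gamma_j}\lesssim\delta$, and we may assume that $d\ge2$. Scott--Zhang interpolation \cite{SZ} gives $k\|(I-P)W\|_{\Gamma_j}\lesssim kh^{1/2}\|W\|_{H^1(\Omega)}\lesssim kh^{1/2}$. The normal derivative jumps at the corners of $\Gamma_j$, so we split $\Gamma_j$ into finitely many fixed flat simplices $O$. Cl\'ement interpolation, with the nodal values set to zero near each $\partial O$, gives, for $0\le\alpha\le1$,
\[
\|(I-P)\phi\|_{\Gamma_j}\lesssim\sum_O\big(h^\alpha\|\phi\|_{H^\alpha(O)}+\|\phi\|_{O_{Ch}}\big).
\]
Write $W=W^\flat+y$ as in \eqref{eq:reg}. For $\phi=\partial_{n_j}y$ we take $\alpha=s-1/2$ and use \eqref{eq:hardy}. This gives the bound $h^{s-1/2}\|y\|_{H^{1+s}(\Omega)}\lesssim h^{-1/2}\eta\le\delta$. For $\phi=\partial_{n_j}W^\flat$, the trace inequality and $\|W^\flat\|_{\R^d}\lesssim k^{-1}$ give $\|\phi\|_O\lesssim k^{1/2}$ and $\|\phi\|_{H^1(O)}\lesssim k^{3/2}$. Taking $\alpha=1$ and using
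\[
\|\phi\|_{O_{Ch}}\lesssim h^{1/2}\|\phi\|_O^{1/2}\|\phi\|_{H^1(O)}^{1/2},
\]
we obtain the bound $hk^{3/2}+kh^{1/2}\lesssim\delta$. This completes the proof of Theorem \ref{thm:step}. \qed

\begin{remark}[Strips in 2-d]\label{rem:strips}
For the strips of \cite{GGS}, the maps $\cI$ and $\cI_h$ do not involve the partition of unity, so we may take $\chi_j=\chi_j(x_1)$. Then $r=(f,0)$, and $\|W\|_{H^2(\Omega)}\lesssim k$ by \cite[Lemma 2.12]{GaGrSp}. Three changes result. The factor $k^{-1/2}(kh)^\gamma$ becomes $h^{1/2}$, both in \eqref{eq:layer} and in $\eps$. The bound $\dist(W)\lesssim kh$ replaces $\eta$ by $kh$ in \eqref{eq:wW}. Each component of $\Gamma_j$ is a segment, so $\|(I-P)\imp_jW\|_{\Gamma_j}\lesssim h^{1/2}\|\imp_jW\|_{H^{1/2}(\Gamma_j)}\lesssim kh^{1/2}$. Hence Theorem \ref{thm:norms} holds with the bound $C^nkh^{1/2}$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:fem} via frequency splitting}\label{sec:fem}

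We drop the subscript $D$ from operators and energy norms. Let $A_+u:=Au+(2k^2u,0)$. Since $\operatorname{Re}(A_+u)(\overline u)=\|u\|_{1,k}^2$, we have $\|F\|_*\lesssim\|A_+^{-1}F\|_{1,k}\le\|F\|_*$.

The proof compares $A$ with this coercive operator, in the spirit of the elliptic-projection arguments of \cite{DW,GS}, and uses a frequency splitting as in \cite{MS}. That corner singularities contribute little to pollution was observed in 2-d in \cite{CN}. Here we split the extension of the solution by zero, whose high frequencies are controlled by the boundary trace.

\begin{lemma}\label{lem:reg}
If $Au=r$ or $A_+u=r$, with $\|r\|_s<\infty$, then
\[
\|u\|_{H^{1+s}(D)}\lesssim k^{s-1}\big(\|r\|_s+k\|u\|_{1,k}\big).
\]
\end{lemma}

\begin{proof}
Put $K:=\|r\|_s+k\|u\|_{1,k}$. Let $\theta$ be smooth, equal to one on $D_{1/k}$ and zero on $D\setminus D_{3/k}$, with $|\nabla^i\theta|\lesssim k^i$. The functions $\theta u$ and $(1-\theta)u$ have $H^1$ norm $\lesssim K/k$, and their Laplacians have $L^2$ norm $\lesssim K$. The second has compact support in $D$, so its $H^2$ norm is $\lesssim K$, and interpolation gives the claim for it. For the first, the dual of \eqref{eq:hardy} with $\alpha=1-s$ gives $\|\Delta(\theta u)\|_{H^{s-1}(D)}\lesssim k^{s-1}K$. Moreover $\partial_n(\theta u)=g+\ri ku$ has $H^{s-1/2}(\partial D)$ norm $\lesssim k^{s-1}K$, by \eqref{eq:tr}. Now apply \eqref{eq:shift}.
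\end{proof}

With \eqref{eq:stab}, this proves the first bound in \eqref{eq:reg}. With \eqref{eq:dual} and the approximation estimate $\dist(y)\lesssim h^s\|y\|_{H^{1+s}(D)}$, it gives
\begin{equation}\label{eq:plus}
\dist(A_+^{-1}r)\lesssim h^s\|A_+^{-1}r\|_{H^{1+s}(D)}\lesssim k^{-1}(kh)^s\|r\|_s\le\eta\|r\|_s .
\end{equation}
Given $g\in L^2(\partial D)$, a spectral cut-off at frequency $1/h$ in the Hilbert scale $H^t(\partial D)$ gives $g=g_1+g_2$ with
\[
h^{-1/2}\|g_1\|_{H^{-1/2}(\partial D)}+\|g_2\|_{\partial D}+h^{s-1/2}\|g_2\|_{H^{s-1/2}(\partial D)}\lesssim\|g\|_{\partial D}.
\]
Coercivity gives $\|A_+^{-1}(0,g_1)\|_{1,k}\lesssim h^{1/2}\|g\|_{\partial D}$, and \eqref{eq:plus} gives $\dist(A_+^{-1}(0,g_2))\lesssim h^{1/2}\|g\|_{\partial D}$. Applying \eqref{eq:plus} also to $(f,0)$, we conclude that
\begin{equation}\label{eq:plus2}
\dist(A_+^{-1}r)\lesssim\beta\|r\|_0 .
\end{equation}

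\begin{lemma}[Splitting]\label{lem:split}
Let $u\in H^1(D)$, $\sigma:=\gamma+1/2$ and $K:=\|Au\|_*+k^{1/2}\|u\|_{\partial D}$. Then $u-A_+^{-1}Au=u^\flat|_D+u^\sharp$, where $u^\flat$ is band-limited, $\|u^\flat\|_{\R^d}\le\|u\|_D$, and
\[
\dist(u-A_+^{-1}Au)+h^s\|u^\sharp\|_{H^{1+s}(D)}\lesssim(kh)^pk\|u\|_D+(kh)^\sigma K .
\]
\end{lemma}

\begin{proof}
Let $U$ be the extension of $u$ by zero, and obtain $u^\flat$ by restricting the Fourier transform of $U$ to $\{|\xi|\le2k\}$. For $\phi\in H^2(\R^d)$, Green's identity and the trace inequality give
\[
\Big|\int_{\R^d}U(\Delta+k^2)\phi\Big|=\Big|(Au)(\phi)+\int_{\partial D}u(\ri k\phi-\partial_n\phi)\Big|\lesssim k^{-1}K\|(k^2-\Delta)\phi\|_{\R^d}.
\]
So the Fourier multiplier $(k^2-|\xi|^2)/(k^2+|\xi|^2)$ maps $U$ to a function of $L^2$ norm $\lesssim K/k$. Considering $|\xi|>2k$ and $|\xi|\le2k$ separately, we obtain
\begin{equation}\label{eq:hi}
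k^2\|U-u^\flat\|_{\R^d}+\|(\Delta+k^2)u^\flat\|_{\R^d}\lesssim kK .
\end{equation}

Next we estimate the traces of $u^\flat$ from the exterior $E:=\R^d\setminus\overline D$. There $U=0$, so $\|u^\flat\|_E\lesssim K/k$ by \eqref{eq:hi}. Also $\|u^\flat\|_{H^m(E)}\lesssim k^m\|u\|_D$ for each fixed $m$. Since $E$ is Lipschitz, we have the interpolation inequality
\[
\|\phi\|_{H^i(E)}\lesssim\lambda^i\|\phi\|_E+\lambda^{i-m}\|\phi\|_{H^m(E)}\qquad(\lambda\ge1,\ 0\le i\le2<m).
\]
Take $\lambda:=k(kh)^{-(s-\sigma)/2}$, and fix $m$ with $(m-2)(s-\sigma)\ge2p$; this is possible because $\sigma<s$. Then
\[
\sum_{i=0}^2k^{2-i}\|u^\flat\|_{H^i(E)}\lesssim kK',\qquad K':=(kh)^{\sigma-s}K+(kh)^pk\|u\|_D .
\]
Since $u^\flat$ is smooth across $\partial D$, \eqref{eq:tr} with $O=E$ gives $\|(0,(\partial_n-\ri k)u^\flat)\|_s\lesssim kK'$.

The remainder $u^\sharp:=u-A_+^{-1}Au-u^\flat|_D$ satisfies
\[
A_+u^\sharp=\big(2k^2(u-u^\flat)+(\Delta+k^2)u^\flat,\ -(\partial_n-\ri k)u^\flat\big).
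\]
By \eqref{eq:hi} and the trace bound just proved, this pair has $\|\cdot\|_s$ norm $\lesssim kK'$. So \eqref{eq:plus} gives $\dist(u^\sharp)\lesssim h^s\|u^\sharp\|_{H^{1+s}(D)}\lesssim(kh)^sK'$. Finally, $\dist(u^\flat|_D)\lesssim h^p\|u^\flat\|_{H^{p+1}(D)}\lesssim(kh)^pk\|u\|_D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fem}]
For $u=A^{-1}r$, \eqref{eq:stab} and \eqref{eq:dual} give $k\|u\|_D\lesssim\|r\|_0$ and $K\lesssim k^{-1/2}\|r\|_0$. The right-hand side in Lemma \ref{lem:split} is therefore $\lesssim\eta\|r\|_0$. Together with \eqref{eq:plus} and \eqref{eq:plus2}, this proves the second bound in \eqref{eq:err}. It also proves \eqref{eq:reg}, with $y:=u^\sharp+A_+^{-1}r$.

Now let $e\in H^1(D)$ be such that $F:=Ae$ vanishes on $V(D)$. For every pair $r'$, the symmetry of $a_D$ gives $|r'(e)|=|F(A^{-1}r')|\le\|F\|_*\dist(A^{-1}r')$. Taking $r'=(\overline e,0)$ and $r'=(0,\overline e)$, we find that
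\begin{equation}\label{eq:AN}
\|e\|_D\lesssim\eta\|F\|_*,\qquad\|e\|_{\partial D}\lesssim\beta\|F\|_* .
\end{equation}
Let $z:=A_+^{-1}F$. Then $\|F\|_*^2\lesssim\|z\|_{1,k}^2=\operatorname{Re}F(\overline z)\le\|F\|_*\dist(z)$. Lemma \ref{lem:split}, applied to $e$, and \eqref{eq:AN} now give
\[
\|F\|_*\lesssim\dist(e)+\dist(e-z)\lesssim\dist(e)+\big[k(kh)^p\eta+(kh)^\sigma(1+k^{1/2}\beta)\big]\|F\|_* .
\]
Here $k(kh)^p\eta=\mu+\mu^{1/2}(kh)^\sigma$ and $k^{1/2}\beta=\mu^{1/2}+(kh)^{1/2}$. So the bracket is $\lesssim\mu+\mu^{\sigma/(2p)}$, and for $\mu\le c$ we obtain $\|F\|_*\lesssim\dist(e)$. Since $e=z+A_+^{-1}(2k^2e,0)$,
\[
\|e\|_{1,k}\lesssim\|F\|_*+k\|e\|_D\lesssim(1+k\eta)\dist(e).
\]
Taking $e\in V(D)$ shows that $A_h$ is injective, and hence invertible. Taking $e=u-A_h^{-1}r$, for which $\dist(e)=\dist(u)$, proves the first bound in \eqref{eq:err}.

The first bound in \eqref{eq:dstab} follows from \eqref{eq:stab}, \eqref{eq:err} and $\eps\lesssim1$. For the second, let $z_h\in V(D)$ satisfy $A_+z_h=G$ on $V(D)$. Then $\|z_h\|_{1,k}\le\|G\|_*$ and $A_h^{-1}G=z_h+A_h^{-1}(2k^2z_h,0)$, so the first bound applies.
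\end{proof}

\section{An example in which the rates differ by $k(kh)^{2p}$}\label{sec:ex}

Let $\Omega=(0,3)$, $\Omega_1=(0,2)$ and $\Omega_2=(1,3)$. Let $k\in\pi\mathbb N$ and $h=\pi/(2km)$, where $m\ge2$ is an integer. Divide $[0,1]$ into intervals of length $\pi/k$, and use elements of length $h$ on the left half of each and of length $h/2$ on the right half. On $[1,2]$ use elements of length $h$, and make the whole mesh symmetric about $3/2$. The changes of element length produce small reflections that add in phase.

\begin{proposition}\label{prop:ex}
In this setting $\cT=0$. For each $p$ there is $\kappa_p>0$ such that, if $\mu\le c$, then
\[
\spr\cT_h=\|\cT_h\|_{\bV}=\big(\kappa_p+O(\eps)\big)\,k(kh)^{2p}.
\]
\end{proposition}

\begin{proof}
The space $\bU$ is spanned by $(e^{-\ri kx},0)$ and $(0,e^{\ri kx})$. Since $\imp_2e^{-\ri kx}=0$ and $\imp_1e^{\ri kx}=0$, we have $\cT=0$.

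Let $u:=e^{-\ri kx}$ and $g:=\imp_1u$, so that $|g|=2k$, and let $u_h:=A_{h,1}^{-1}(0,g)$. By \eqref{eq:err}, $\|u-u_h\|_{1,k,\Omega_1}\lesssim k\eps$. By symmetry, $\cI_h$ is a $2\times2$ matrix with zero diagonal and with both other entries equal to $\lambda/g$, where $\lambda:=(\cI_h(g,0))_2$. It therefore suffices to compute $|\lambda|/(2k)$.

For an interval $X$ put $b_X(v,\phi):=\int_X(v'\phi'-k^2v\phi)$, and let $b(v,\phi):=b_{(0,1)}(v,\phi)-\ri kv(0)\phi(0)$. We have $\chi_1=1$ on $[0,1]$, and $b(u_h,\phi)=0$ for $\phi\in V([0,1])$ with $\phi(1)=0$. Hence \eqref{eq:Th} gives
\[
\lambda\,\phi(1)=-b(u_h,\phi)-\ri ku_h(1)\phi(1)\qquad\text{for all }\phi\in V([0,1]).
\]
Let $Iu\in V([0,1])$ agree with $u$ at the mesh points, with $(Iu)'$ the elementwise $L^2$ projection of $u'$ onto polynomials of degree at most $p-1$. Take $\phi=Iu$. Integration by parts gives $b(u_h,u)=-\ri ku_h(1)u(1)$, and so
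\begin{equation}\label{eq:lam}
\lambda u(1)=b(u_h,u-Iu)=\sum_{\tau\subset[0,1]}b_\tau(u_h,u-Iu).
\end{equation}

On an element $\tau$, let $y$ solve $y''+k^2y=0$ with the same endpoint values as $u_h$. This problem is coercive because $kh\le1$. Since $u-Iu\in H^1_0(\tau)$, we have $b_\tau(u_h,u-Iu)=-b_\tau(y-u_h,u-Iu)$. The function $u_h$ is the Galerkin approximation of $y$ on $\tau$. Testing with $\overline{u_h-Iy}\in H^1_0(\tau)$ and using the Poincar\'e inequality gives
\[
\|(u_h-Iy)'\|_\tau\lesssim(kh)^2\|(y-Iy)'\|_\tau .
\]
Also $y-u$ solves the same differential equation, with the endpoint values of $u_h-u$. Therefore
\[
\|((y-u)-I(y-u))'\|_\tau\lesssim(kh)^p\|y-u\|_{1,k,\tau}\lesssim(kh)^p\|u_h-u\|_{1,k,\tau}.
\]
The zeroth-order term in $b_\tau(y-u_h,u-Iu)$ is at most $(kh)^2\|(y-u_h)'\|_\tau\|(u-Iu)'\|_\tau$ in modulus, and $\|(u-Iu)'\|_{(0,1)}\lesssim k(kh)^p$. Inserting these bounds into \eqref{eq:lam}, we obtain
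\[
\lambda u(1)=-\int_0^1\big((u-Iu)'\big)^2+O(k\mu\eps).
\]
Let $c_p>0$ be the squared $L^2(0,1)$ distance from $x^p/p!$ to the polynomials of degree at most $p-1$, and let $h(x)$ be the local element length. Taylor expansion on each element gives
\[
\int_0^1\big((u-Iu)'\big)^2=c_p(-\ri k)^{2p+2}\int_0^1h(x)^{2p}e^{-2\ri kx}\,dx+O(k\mu\cdot kh).
\]
Each of the $k/\pi$ periods contributes $h^{2p}(1-4^{-p})/(\ri k)$ to the last integral. The result follows with $\kappa_p:=c_p(1-4^{-p})/(2\pi)$.
\end{proof}

Given a small $\mu_0>0$, we can choose $m=m(k)$ so that $\mu\to\mu_0$ as $k\to\infty$. The number of points per wavelength then tends to infinity, while $\spr\cT_h-\spr\cT$ stays bounded away from zero. Thus, for the class of meshes in Assumption \ref{ass:main}, the condition $k(kh)^{2p}\to0$ cannot be dropped if the two convergence rates are to agree in the limit.

\begin{thebibliography}{99}

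\bibitem{BD} J.-D. Benamou and B. Despr\'es. A domain decomposition method for the Helmholtz equation and related optimal control problems. \emph{J. Comput. Phys.}, 136:68--82, 1997.

\bibitem{CGSY} L. Cen, S. Gong, E. A. Spence and Y. Yu. Convergence of parallel overlapping domain decomposition methods with impedance boundary conditions for time-harmonic Maxwell equations in heterogeneous media. arXiv:2606.04982, 2026.

\bibitem{CN} T. Chaumont-Frelet and S. Nicaise. High-frequency behaviour of corner singularities in Helmholtz problems. \emph{ESAIM Math. Model. Numer. Anal.}, 52:1803--1845, 2018.

\bibitem{Dauge} M. Dauge. \emph{Elliptic Boundary Value Problems on Corner Domains}. Lecture Notes in Mathematics 1341, Springer, 1988.

\bibitem{DW} Y. Du and H. Wu. Preasymptotic error analysis of higher order FEM and CIP-FEM for Helmholtz equation with high wave number. \emph{SIAM J. Numer. Anal.}, 53:782--804, 2015.

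\bibitem{PML} J. Galkowski, S. Gong, I. G. Graham, D. Lafontaine and E. A. Spence. Convergence of overlapping domain decomposition methods with PML transmission conditions applied to nontrapping Helmholtz problems. arXiv:2404.02156, 2024.

\bibitem{GS} J. Galkowski and E. A. Spence. Sharp preasymptotic error bounds for the Helmholtz $h$-FEM. \emph{SIAM J. Numer. Anal.}, 63, 2025; arXiv:2301.03574.

\bibitem{GST} J. Galkowski, E. A. Spence and P.-H. Tournier. Two-level hybrid Schwarz preconditioners with preasymptotic piecewise-polynomial coarse spaces for the high-frequency Helmholtz equation. arXiv:2610.11774, 2026.

\bibitem{GaGrSp} M. J. Gander, I. G. Graham and E. A. Spence. Applying GMRES to the Helmholtz equation with shifted Laplacian preconditioning: what is the largest shift for which wavenumber-independent convergence is guaranteed? \emph{Numer. Math.}, 131:567--614, 2015.

\bibitem{G5} S. Gong, M. J. Gander, I. G. Graham, D. Lafontaine and E. A. Spence. Convergence of parallel overlapping domain decomposition methods for the Helmholtz equation. \emph{Numer. Math.}, 152:259--306, 2022.

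\bibitem{GGS} S. Gong, I. G. Graham and E. A. Spence. Convergence of Restricted Additive Schwarz with impedance transmission conditions for discretised Helmholtz problems. \emph{Math. Comp.}, 92:175--215, 2023. Numbering as in arXiv:2110.14495.

\bibitem{GSZ} I. G. Graham, E. A. Spence and J. Zou. Domain decomposition with local impedance conditions for the Helmholtz equation with absorption. \emph{SIAM J. Numer. Anal.}, 58:2515--2543, 2020.

\bibitem{Grisvard} P. Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

\bibitem{Kato} T. Kato. \emph{Perturbation Theory for Linear Operators}. Second edition, Springer, 1976.

\bibitem{LS} D. Lafontaine and E. A. Spence. Sharp bounds on Helmholtz impedance-to-impedance maps and application to overlapping domain decomposition. \emph{Pure Appl. Anal.}, 5, 2023; arXiv:2211.14659.

\bibitem{MS} J. M. Melenk and S. Sauter. Wavenumber explicit convergence analysis for Galerkin discretizations of the Helmholtz equation. \emph{SIAM J. Numer. Anal.}, 49:1210--1243, 2011.

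\bibitem{SZ} L. R. Scott and S. Zhang. Finite element interpolation of nonsmooth functions satisfying boundary conditions. \emph{Math. Comp.}, 54:483--493, 1990.

\bibitem{SGT} A. St-Cyr, M. J. Gander and S. J. Thomas. Optimized multiplicative, additive, and restricted additive Schwarz preconditioning. \emph{SIAM J. Sci. Comput.}, 29:2402--2425, 2007.

\bibitem{XYGGZ} Y. Xie, Y. Yu, S. Gong, I. G. Graham and C.-S. Zhang. Massively parallel Schwarz methods for the high-frequency Helmholtz equation with $O(k)$ convergence. arXiv:2611.01075, 2026.

\end{thebibliography}

\end{document}
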